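# A short proof that perfect simulated tempering is exact

Claude

*Autonomous unpublished manuscript*

**Abstract:** Møller and Nicholls (1999) state that their perfect tempering algorithm terminates almost surely and returns an exact sample. We give a short, self-contained proof, valid on any measurable state space and for any initial search depth. It assumes Green's dimension matching condition and almost-everywhere bounds on Hastings' ratio, from above for upward proposals and from below for downward proposals. The lower bound is used by Møller and Nicholls but is not quite implied by their printed condition, and an example shows that it cannot be dropped. The proof ends with the familiar comparison to a stationary chain. What is simplified is the work before that step: we need no ergodic theorem, no coupling of paths from all starting states, and no analysis of the runs which the algorithm abandons.

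**Keywords:** Dominated coupling from the past; Exact sampling; Metropolis-Hastings algorithm; Reversible jump MCMC; Simulated tempering.

## 1 Introduction

An exact sampler is used in place of a convergence diagnostic, so its guarantee should be easy to check. Coupling from the past (Propp and Wilson, 1996) provides such a guarantee for a Markov chain whose paths can be made to coalesce. It has been extended to general state spaces and to dominated chains (Foss and Tweedie, 1998; Kendall and Møller, 2000), and related samplers are built on regeneration (Brooks et al., 2006; Lee et al., 2014).

Møller and Nicholls (1999), hereafter MN, apply the idea to simulated tempering (Marinari and Parisi, 1992; Geyer and Thompson, 1995). Their lowest tempering level is a single point, and a random walk bounds the level of the chain from above. The algorithm searches the past for a time at which the walk is at zero, abandoning any run of the walk which meets the previous run. Their main result, (P3), says that the search ends and the output is exact. They prove uniform ergodicity using Meyn and Tweedie (1993), and for (P3) refer to the argument of Propp and Wilson without giving details.

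The simplest argument for coupling from the past that we know starts a chain in equilibrium in the remote past; see Wilson (2000, Section 2) and the recursive version in Huber (2019). This already avoids the ergodic theorem. To apply it to MN's algorithm, one must still represent the updates as random maps, show that these maps send all states to one state, and show that the search ends despite the abandoned runs.

The proof below dispenses with the first two tasks and settles the third by one observation. We condition on the random numbers which drive the walk and follow a single stationary tempering path. That path is at the lowest level whenever the walk is. As for termination, a walk which falls straight to zero cannot be caught by a walk started later, so such a run is never abandoned.

Section 2 contains the assumptions, (C1) and (C2), and the whole proof. Section 3 relates (C2) to MN's condition and gives two examples. Section 4 compares the proof with earlier ones. We keep MN's labels (P1)–(P3) for the corresponding properties.

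## 2 Perfect Simulated Tempering

### 2.1 Tempering process and coupling

Fix $N^\star\ge1$. For $n=0,\dots,N^\star$, let $H_n$ be a finite non-zero measure on a measurable space $\Omega_n$, and let $\pi_n>0$. The space $\Omega_0$ has one point. A state is a pair $z=(x,n)$ with $x\in\Omega_n$, and $n$ is its *level*. Write $\Omega$ for the set of states and $o$ for the only state at level zero. The aim is to sample the probability distribution
$$H(dx,n)\propto\pi_nH_n(dx).$$

For levels with $|n-n'|\le1$, a probability kernel $f_{n,n'}(x,dx')$ generates a candidate $z'=(x',n')$. Set $f_{n,n'}=0$ for other pairs of levels. The first assumption is that of Green (1995).

> **(C1)** The measure $H(dx,n)f_{n,n'}(x,dx')$ has a finite density $\mathcal F(z,z')$ with respect to a symmetric measure $\xi$ on $\Omega\times\Omega$.

Hastings' ratio and the acceptance probability are
$$r(z,z')=\frac{\mathcal F(z',z)}{\mathcal F(z,z')},\qquad \alpha(z,z')=\min\{1,r(z,z')\},$$
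where $0/0=0$ and $c/0=\infty$ for $c>0$. Given constants $K_n\in(0,\infty)$ for $0\le n<N^\star$, put $\kappa_n=K_n\pi_{n+1}/\pi_n$.

> **(C2)** For $H$-almost every $z=(x,n)$, and almost every candidate $z'$ generated from $z$,
> $$r(z,z')\le\kappa_n\ \text{ if } n'=n+1,\qquad r(z,z')\ge1/\kappa_{n-1}\ \text{ if } n'=n-1.$$

The acceptance probabilities of the walk are
$$\tilde\alpha(n,n+1)=\min\{1,\kappa_n\},\qquad \tilde\alpha(n,n-1)=\min\{1,1/\kappa_{n-1}\},\qquad\tilde\alpha(n,n)=1.$$
Thus (C2) gives $\alpha\le\tilde\alpha$ for upward candidates and $\alpha\ge\tilde\alpha$ for downward candidates.

Fix $p\in(0,1/2]$. A pair $u=(u^1,u^2)\in[0,1]^2$ selects a direction $j$, equal to $+1$ if $u^1<p$, to $-1$ if $u^1>1-p$, and to $0$ otherwise. The same pair drives both of the following updates.

- $\mathsf{STupdate}(z;u)$ draws a candidate $z'$ at level $n+j$ from $f_{n,n+j}(x,\cdot)$, using fresh randomness, and moves to it if $u^2\le\alpha(z,z')$.
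- $\mathsf{RWupdate}(m;u)$ moves from level $m$ to level $m+j$ if $u^2<\tilde\alpha(m,m+j)$.

Either update stays put if its test fails or if the proposed level lies outside $\{0,\dots,N^\star\}$.

### 2.2 Invariance and domination

Let $Z\sim H$, let $U=(U^1,U^2)$ be uniform on $[0,1]^2$ and independent of $Z$, and put $Z'=\mathsf{STupdate}(Z;U)$. Write $N$ and $N'$ for the levels of $Z$ and $Z'$. We need two facts about this single step. The first is the usual Metropolis-Hastings calculation (Green, 1995; Tierney, 1998).

> **(P0)** Under (C1), $Z'\sim H$.

*Proof.* The probability of an accepted move from $dz$ to $dz'$ is
$$\mu(dz,dz')=w\,\min\{\mathcal F(z,z'),\mathcal F(z',z)\}\,\xi(dz,dz'),$$
where $w=p$ if the two levels differ and $w=1-2p$ if they agree. This measure is symmetric, so
$$\Pr\{Z'\in A\}=H(A)-\mu(A\times\Omega)+\mu(\Omega\times A)=H(A).\qquad\square$$

The second is MN's domination property, in the almost sure form which we need.

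> **(P1)** Under (C1) and (C2), almost surely, $N'\le\mathsf{RWupdate}(m;U)$ for every level $m\ge N$.

*Proof.* Each level changes by $0$ or $j$. The order can therefore be reversed only if $m=N$, and then only if the chain rises alone or the walk falls alone. The first requires $\tilde\alpha\le U^2\le\alpha$ for an upward candidate. The second requires $\alpha<U^2<\tilde\alpha$ for a downward candidate. By (C2), both have probability zero. $\square$

### 2.3 Perfect sampling

Let $\underline U=(U_{-1},U_{-2},\dots)$ be independent and uniform on $[0,1]^2$. For $k\ge0$, start a walk at the top level at time $-k$:
$$D^k_{-k}=N^\star,\qquad D^k_{t+1}=\mathsf{RWupdate}(D^k_t;U_t),\quad -k\le t<0.$$

Fix an integer $T\ge1$. The algorithm $\mathsf{PWperfect}$ (MN, Figure 3) performs runs $k=T,T+1,\dots$ in turn. Run $k$ inspects the times $t=-k+1,\dots,0$ in order. At each of them,

- it is *abandoned* if $D^k_t=D^{k-1}_t$, or if $t=0$ and $D^k_t\ne0$;
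- otherwise it *succeeds* if $D^k_t=0$, and continues if not.

Let $S$ be the index of the first successful run, and let $-\tau_\star$ be the time at which it succeeds. Both are functions of $\underline U$. The algorithm then starts the tempering process in state $o$ at time $-\tau_\star$ and applies $\mathsf{STupdate}$ with $U_{-\tau_\star},\dots,U_{-1}$. It returns $\tau_\star$ and the resulting state $Y$ at time zero.

> **(P3) Theorem.** Assume (C1) and (C2). For every $T\ge1$, $\mathsf{PWperfect}$ terminates with probability one, $\tau_\star<\infty$, and $Y\sim H$.

*Proof. Termination.* For $k\ge N^\star$, let $E_k$ be the event that $D^k$ falls at each of its first $N^\star$ steps. Its probability is
$$\epsilon=\prod_{n=1}^{N^\star}p\,\tilde\alpha(n,n-1)>0.$$
The walk $D^{k-1}$ leaves the top one step later and falls by at most one level per step. On $E_k$ it therefore stays strictly above $D^k$ up to and including time $-k+N^\star\le0$, when $D^k$ reaches zero. So run $k$, if performed, succeeds.

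The events $E_{N^\star},E_{2N^\star},\dots$ depend on disjoint blocks of $\underline U$, so they are independent. Almost surely one with index at least $T$ occurs, and then $\tau_\star<S<\infty$.

*Exactness.* Fix $M\ge T$. Draw $Z_{-M}\sim H$ independently of $\underline U$, and set $Z_{t+1}=\mathsf{STupdate}(Z_t;U_t)$ for $-M\le t<0$. Each $Z_t$ is independent of $U_t$. By (P0) every $Z_t$ has distribution $H$, and so (P1) holds almost surely at every step.

Suppose $S\le M$. At time $-S$ the level of $Z$ is at most $N^\star=D^S_{-S}$. By (P1) it remains at or below $D^S$, and hence
$$Z_{-\tau_\star}=o\qquad\text{almost surely on }\{S\le M\}.$$
Given $\underline U$, the time $-\tau_\star$ is fixed and $Z$ is a Markov chain with the same transition kernels as the algorithm's tempering process. On $\{S\le M\}$ both are in state $o$ at that time, so $Z_0$ and $Y$ have the same conditional distribution. For every measurable $A$ it follows that
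$$\Pr\{Y\in A,\ S\le M\}=\Pr\{Z_0\in A,\ S\le M\},$$
and therefore
$$\bigl|\Pr\{Y\in A\}-\Pr\{Z_0\in A\}\bigr|\le\Pr\{S>M\}.\tag{1}$$
Here $\Pr\{Z_0\in A\}=H(A)$, and the right side tends to zero as $M\to\infty$. $\square$

**Remarks:**

1. MN's uniform ergodicity property (P2) is a consequence of the proof. Suppose the bounds in (C2) hold at every state $z$. Then (P1) holds from any initial state, so (1) holds with $Z_{-M}=z$. Taking $T=1$, and writing $P$ for the transition kernel of the tempering process, we obtain
$$\sup_{z,A}|P^M(z,A)-H(A)|\le\Pr\{S>M\}\le(1-\epsilon)^{\lfloor M/N^\star\rfloor}.$$

2. Condition (C2) enters only through (P1). It can be replaced by any choice of $\tilde\alpha$ for which (P1) holds and all downward acceptance probabilities are positive.

3. The proof also covers MN's doubling rule, which uses $k=T,2T,4T,\dots$ and abandons a run that has not reached zero about halfway to time zero. For large $k$ in this sequence, the events $E_k$ are independent and each forces success. The exactness argument is unchanged.

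## 3 Examples

### 3.1 The bound on downward proposals

MN's printed condition requires
$$0<r(z,z')=1/r(z',z)\le\kappa_n\tag{2}$$
for every $z$ at a level $n<N^\star$ and almost every *upward* candidate $z'$. They then apply it to downward candidates too, remarking that downward acceptance ratios are bounded away from zero. Their domination property needs this, since the chain must fall whenever a walk at the same level does.

Our (C2) follows from (2) provided that downward candidates almost surely have positive acceptance probability. The upward bound is immediate. For the downward bound, let $B$ be the set of pairs $(z,z')$ at levels $(n,n+1)$ with $r(z',z)<1/\kappa_n$. By (2), $\mathcal F(z,z')=0$ for $\xi$-almost every pair in $B$, and for such pairs $r(z',z)=0$. Since $\xi$ is symmetric, almost every downward candidate which violates (C2) has acceptance probability zero, and the proviso excludes these. Thus the theorem covers every case in which MN's conditions and their domination property hold.

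The proviso cannot be dropped. Take $N^\star=1$, with two states $a,b$ at level one, and let $H$ be uniform on $\{o,a,b\}$. Let the upward candidate from $o$ be $a$, and let fixed-level proposals leave the state unchanged. The downward candidate is necessarily $o$. With $\xi$ the counting measure,
$$r(o,a)=r(a,o)=1,\qquad r(b,o)=0.$$
Conditions (C1) and (2) hold with $\kappa_0=1$. But $b$ cannot be reached from $o$, so $\Pr\{Y=b\}=0$, whereas $H(\{b\})=1/3$.

### 3.2 Tempered densities and the hard core process

Suppose the levels $n\ge1$ share one space, with $H_n(dx)=h_n(x)\nu(dx)$ and $h_{n+1}\le K_nh_n$. Let moves between these levels leave $x$ unchanged, and let fixed-level proposals satisfy (C1). Give $H_0$ unit mass, let $K_0$ be the mass of $H_1$, and draw upward candidates from $o$ according to $H_1/K_0$.

For moves between levels, (C1) holds with $\xi$ a copy of $\nu$ on each family of proposed pairs. The ratios between levels zero and one are almost surely $\kappa_0$ upwards and $1/\kappa_0$ downwards. For adjacent levels $n,n'\ge1$ and $h_n(x)>0$,
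$$r((x,n),(x,n'))=\frac{\pi_{n'}h_{n'}(x)}{\pi_nh_n(x)}.$$
Both bounds in (C2) follow from $h_{n+1}\le K_nh_n$.

For the Strauss process, $\nu$ is the distribution of a finite Poisson process and $h_n(x)=\gamma_n^{s(x)}$. Here $s(x)$ counts close pairs of points and $1=\gamma_1>\dots>\gamma_{N^\star}\ge0$, so we may take $K_n=1$. The theorem includes the hard core case $\gamma_{N^\star}=0$, with $0^0=1$, although the strict positivity in (2) fails there.

## 4 Discussion

### 4.1 Comparison with earlier proofs

Several ingredients are borrowed. The comparison with a stationary chain in (1) is the argument in Wilson (2000) and Huber (2019). Termination by independent blocks goes back to Propp and Wilson (1996). The domination argument is MN's, as is the observation that the randomness used for candidates plays no part in the coupling. The saving lies in two places.

First, the standard argument composes random maps defined on the whole state space and requires the composition to become constant. On general spaces this raises questions of representation and measurability; see Fill et al. (2000, Section 6.2). Here only one path is followed, and conditioning on $\underline U$ replaces the maps. This is also why no structure on $\Omega$ is needed, and why (C2) may fail on a null set.

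Second, MN justify abandoning a run on the ground that its continuation has already been found not to reach zero. That reasoning requires an induction over earlier runs, and it needs adjusting when their Figure 3 is called with $T>1$. For instance, take $N^\star=1$ and $T=2$, and suppose $U_{-2}$ proposes an upward move while $U_{-1}$ produces a fall. Run 2 is abandoned at time $-1$, although $D^2_0=0$. Our proof never asks whether an abandoned run would have reached zero. It exhibits runs which cannot be abandoned.

### 4.2 Conclusions

Under (C1) and (C2), the correctness of $\mathsf{PWperfect}$ follows from two one-step calculations, one straight descent of the walk, and one stationary path. The final limit in (1) is no shorter than in the known proofs of abstract coupling from the past, and we claim no improvement there. The simplification is in the complete proof for this algorithm, which needs fewer constructions and intermediate results than the routes we know.
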